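\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newcommand{\cs}[2]{#1\langle\,#2\,\rangle}
\newcommand{\test}{\mathbf{test}}
\newcommand{\only}{\mathit{only}}
\newcommand{\hold}{\mathit{hold}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\uin}{u_{\mathrm{in}}}
\newcommand{\uout}{u_{\mathrm{out}}}

\begin{document}

\title[Mutual Exclusion for Data-Free Real-Time Tasks]{Mutual Exclusion for Data-Free Fixed-Priority Tasks With Nested Mutexes Is PSPACE-Complete, and Undecidable Under Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Miné's static analysis of real-time programs discards a thread interference when it can show that the write and the read are in mutual exclusion. We prove limits on how much of the exclusion enforced by his scheduler any analysis can recover. This scheduler is untimed, uses one processor and fixed, distinct priorities without inheritance, and hands a released mutex to its highest-priority waiter. We consider sporadic tasks whose jobs are straight-line sequences of nested critical sections that respect a global lock order. They use no data, except for three statements that observe mutual exclusion. Under arbitrary preemption, comparing locksets is exact for such tasks. Under the real-time scheduler, we show that mutual exclusion is PSPACE-complete at nesting depth two. At depth four, it is undecidable if each task may have arbitrarily many instances, with consecutive priorities. In the latter setting, no sound analysis is complete, and no computable bound exists on the number of threads needed to expose an error.
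\end{abstract}

\keywords{Static analysis, real-time scheduling, nested locks, parameterized verification, lower bounds}
\maketitle

\section{Introduction}

A static analyzer for multi-threaded embedded software must decide which writes can reach which reads, and each mutual exclusion that it overlooks may cost a false alarm. Miné \cite{mine12} designed such an analysis for programs running on one processor under fixed priorities. It tags each access with the mutexes that the thread holds or has found to be free, and it discards the communications that contradict these tags.

The scheduler guarantees more than the tags express. Miné gives an example of the resulting false alarms and proposes, as future work, to exploit further properties of the scheduler. He also extends his scheduler-free analysis to threads with an unbounded number of instances \cite[\S3.3]{mine12}. In this article, we bound what can be achieved in the first direction, both alone and combined with the second.

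\medskip

Any analysis of general programs is incomplete because of their data, and this says nothing about scheduling. We therefore isolate the scheduler. Each of our threads sleeps, runs a job, and sleeps again. A job has no conditional, loop, or procedure call, never tests a mutex, and never suspends itself. It only enters and leaves properly nested critical sections, following a global lock order that rules out deadlocks. Three extra statements ask whether one job can reach a given point while another is inside a given region.

If threads can be preempted arbitrarily, this question is settled by comparing the locksets of the two jobs, whatever the other threads are (Thm.~\ref{thm:free}). Under Miné's scheduler, we obtain the following results.
\begin{itemize}
\item With one thread per job, the question is PSPACE-complete, even if no job holds more than two mutexes at a time (Thm.~\ref{thm:pspace}).
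\item With arbitrarily many threads per job, at consecutive priorities, it is undecidable, even if no job holds more than four mutexes at a time (Thm.~\ref{thm:undec}).
\end{itemize}
Nested locking \cite{kig} and strict priorities \cite{abt,kidd} are both known as restrictions that make verification easier. The closest earlier result on their combination, due to Diaz and Touili \cite{diaz}, is undecidability for dynamic networks of recursive threads whose priorities can change. Our threads have no stack, no branching, and constant priorities.

Both proofs exploit priority inversion \cite{sha}. Under arbitrary preemption, a thread can pause anywhere, so other threads can only hinder it. Under strict priorities, a job can let a lower one run only by blocking, which requires another thread to hold the right mutex at the right time. That thread may need help in turn. We arrange these needs so that meeting all of them amounts to performing a computation.

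\subsection*{Organisation}
Section~\ref{sec:model} defines the programs and their semantics. Section~\ref{sec:fixed} treats a fixed set of threads, and Sec.~\ref{sec:param} treats unboundedly many instances. Section~\ref{sec:cons} draws consequences for static analysis. Section~\ref{sec:rel} discusses related work, and Sec.~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\subsection*{Notations}
For a mutex $m$ and a sequence of statements $J$, we write
\[
\cs{m}{J}\ =\ \mathbf{lock}(m);\,J;\,\mathbf{unlock}(m),
\qquad [m]\ =\ \cs{m}{\epsilon},
\]
where $\epsilon$ is the empty sequence. A thread that executes $[m]$ is said to \emph{pass} $m$. A thread is \emph{above} another if it has a higher priority. A property holds \emph{at} a step if it holds in the state just before that step.

\section{Data-Free Real-Time Programs}
\label{sec:model}

\subsection{Syntax}

Jobs are generated by the grammar
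\[
J\ ::=\ \epsilon \ \mid\ J;J \ \mid\ \cs{m}{J} \ \mid\ X\leftarrow 1\ \mid\ X\leftarrow 0\ \mid\ \test,
\]
where $\test$ stands for $Y\leftarrow 1/_{\ell}\,(X-1)$. A \emph{task system} is a list $S=(J_1,\dots,J_k)$ of jobs, in increasing order of priority, that satisfies two conditions.
\begin{enumerate}
\item The mutexes can be totally ordered so that $m<m'$ whenever a section on $m'$ occurs inside a section on $m$.
\item Each of $X\leftarrow1$, $X\leftarrow0$, and $\test$ occurs exactly once. The first two occur, in this order, in a job called the \emph{writer}. The third occurs in another job, called the \emph{reader}.
\end{enumerate}
The \emph{lockset} of a point in a job is the set of mutexes whose sections enclose it. The \emph{depth} of $S$ is the largest size of a lockset. The \emph{window} is the set of points of the writer between its two assignments.

For $N\geq1$, the program $S^N$ has $kN$ threads. The \emph{instances} of $J_i$ have priorities $(i-1)N+1,\dots,iN$ and the body
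\[
\mathbf{while}\ 0=0\ \mathbf{do}\ (\mathbf{yield};\,J_i).
\]
Initially $X=Y=0$. We say that $S^N$ \emph{fails} if some execution performs $\test$ with $X=1$, and so divides by zero. For $N=1$, this means exactly that $\test$ and the window are not in mutual exclusion.

\subsection{Scheduled Semantics}

We recall the semantics $\mathbb{P}_{\mathcal H}$ of \cite[\S4.2]{mine12}, in which failure is written $\ell\in\mathbb{P}_{\mathcal H}$. A thread is \emph{ready}, \emph{asleep}, or \emph{blocked} on a mutex. Initially all threads are ready and all mutexes are free. At each step, the highest ready thread executes one primitive statement.
\begin{itemize}
\item $\mathbf{yield}$ puts the thread to sleep.
\item $\mathbf{lock}(m)$ acquires $m$ if it is free, and otherwise blocks the thread on $m$.
\item $\mathbf{unlock}(m)$ releases $m$. If some threads are blocked on $m$, the highest one acquires it at once and becomes ready. We call this a \emph{hand-off}.
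\end{itemize}
After each step, any set of sleeping threads may wake up. Wake-ups are the only source of non-determinism. We use three immediate consequences of these rules.
\begin{enumerate}
\item[(S1)] At a step of a thread $t$, every thread above $t$ that is inside a job is blocked, on a mutex held by another thread.
\item[(S2)] A thread that holds $m$ in a pass $[m]$ is ready. Hence no thread below it takes a step until it releases $m$.
\item[(S3)] A thread that blocks on $m$ stays blocked until it acquires $m$. Meanwhile, $m$ is never free and is not acquired by any thread below it.
\end{enumerate}

In Sec.~\ref{sec:fixed} we also consider the \emph{retry} variant. There, $\mathbf{unlock}(m)$ frees $m$ and makes all its waiters ready to execute $\mathbf{lock}(m)$ again. This variant satisfies (S1) and (S2).

\subsection{Arbitrary Preemption}

Under \emph{arbitrary preemption}, any ready thread may take the next step. The following is essentially a special case of the theorem of Kahlon, Ivančić, and Gupta on nested locks \cite{kig}. We state it for comparison.

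\begin{thm}\label{thm:free}
Let $S$ be a task system and $N\geq1$. Under arbitrary preemption, $S^N$ fails if and only if some point of the window has a lockset disjoint from that of $\test$.
\end{thm}
\begin{proof} In Appendix~\ref{pf:free}. \end{proof}

In the absence of mutex tests, disjointness of locksets is also what Miné's exclusion predicate $\mathit{intf}$ checks \cite[\S4.4]{mine12}. Under priorities, the criterion is no longer exact. Consider the system
\[
\bigl(\ [m],\qquad \test,\qquad X\leftarrow1;\,[m];\,X\leftarrow0\ \bigr)
\]
with $N=1$. Without its first job it does not fail: the writer never blocks, so the reader cannot run during the window. With its first job it fails. The outcome thus depends on a thread that never accesses $X$.

\section{Programs With a Fixed Set of Threads}
\label{sec:fixed}

In this section $N=1$, and we identify each job with its only instance.

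\subsection{Recording a Pause}

Consider two jobs that are the only users of a mutex $q$, with $P$ above $Q$:
\[
P\ =\ [q];\,[e];\,\cs{p}{[q]},\qquad Q\ =\ \cs{q}{[z]}.
\]
Suppose that $P$ holds $p$ and is blocked on $q$. Then $Q$ acquired $q$ after the first pass of $P$, and $P$ was blocked at that time. With suitable priorities, it can only have been blocked on $e$. The present state therefore records that $e$ was held in the past.

The record lasts as long as $Q$ is blocked on $z$. Since it keeps $p$ held, $p$ can play the role of $e$ or of $z$ in another such pair. The first use derives one record from another. The second keeps two records together, although they were obtained at different times, and this will express universal quantification.

\subsection{Encoding Quantified Formulas}

Let $\Phi=\Theta_1y_1\cdots\Theta_ny_n\,\varphi$ be a closed quantified Boolean formula, where $\Theta_i\in\{\exists,\forall\}$ and $\varphi$ is in disjunctive normal form. Deciding the truth of such formulas is PSPACE-complete \cite{sm}. We write literals as $y_i=\beta$ with $\beta\in\{0,1\}$.

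The \emph{nodes} are the root $o=(0,0)$ and the pairs $(i,\beta)$ with $1\leq i\leq n$ and $\beta\in\{0,1\}$. The first component of a node is its \emph{level}. Each node $v$ has mutexes $x_v$, $c_v$, $p_{v,0}$, $p_{v,1}$, $q_{v,0}$, $q_{v,1}$, and there is one more mutex $d$. We abbreviate
\[
t_v=p_{v,1},\qquad z_{v,0}=c_v,\qquad z_{v,1}=p_{v,0}.
\]
For $v$ of level $i$ and $j\in\{0,1\}$, let
\[
E_{v,j}=\begin{cases}
[d] & \text{if } i=n,\\
[t_{(i+1,j)}] & \text{if } i<n \text{ and } \Theta_{i+1}=\forall,\\
[t_{(i+1,0)}];\,[t_{(i+1,1)}] & \text{if } i<n \text{ and } \Theta_{i+1}=\exists.
\end{cases}
\]
For a term $\theta$ of $\varphi$, let $\mathit{check}(\theta)$ be the sequence of passes $[x_{(i,1-\beta)}]$, one for each literal $y_i=\beta$ of $\theta$.

The system $S_\Phi$ is given in Fig.~\ref{fig:qbf}. The job $K_{(i,\beta)}$ represents the choice $y_i=\beta$ while it is preempted inside its two sections. The system has polynomial size and depth two. Its only nestings are $c_v$ inside $x_v$ and the consecutive pairs of the sequence $p_{v,1},q_{v,1},p_{v,0},q_{v,0},c_v$, so a lock order exists.

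\begin{figure}[ht]
\[
\begin{array}{cll}
1. & K_v=\cs{x_v}{[c_v]} & \text{by increasing level}\\[2pt]
2. & D_\theta=\mathit{check}(\theta);\,[d] & \text{for each term $\theta$ of $\varphi$}\\[2pt]
3. & \test\\[2pt]
4. & Q_{v,j}=\cs{q_{v,j}}{[z_{v,j}]} & \text{by increasing level, $Q_{v,0}$ below $Q_{v,1}$}\\[2pt]
5. & P_{v,j}=[q_{v,j}];\,E_{v,j};\,\cs{p_{v,j}}{[q_{v,j}]}\\[2pt]
6. & X\leftarrow1;\,[t_o];\,X\leftarrow0
\end{array}
\]
\caption{The jobs of $S_\Phi$, from lowest to highest priority. Remaining ties are broken arbitrarily.}
\label{fig:qbf}
\end{figure}

\begin{thm}\label{thm:pspace}
With either hand-off or retry, $S_\Phi^1$ fails if and only if $\Phi$ is true. In both cases, deciding whether $S^1$ fails for a given task system $S$ is PSPACE-complete, and remains so at depth two.
\end{thm}
\begin{proof} In Appendix~\ref{pf:pspace}. \end{proof}

\section{Programs With Unboundedly Many Instances}
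\label{sec:param}

We now ask whether $S^N$ fails for some $N$. This section uses Miné's scheduler, with hand-off.

\subsection{Counter Machines}

A counter machine $M$ has a finite set $U$ of states, two distinct states $\uin,\uout\in U$, a finite set $C$ of counters over $\mathbb N$, and a finite set $\Delta$ of transitions. A transition has a source, a target, and one operation: do nothing, increment a counter, decrement a positive counter, or check that a counter is zero. The machine \emph{halts} if it can reach $\uout$ from $\uin$, starting with all counters zero. Halting is $\Sigma^0_1$-complete \cite{minsky}. We may assume the following.
\begin{enumerate}
\item[(M1)] Each counter $c$ has exactly one incrementing transition $\inc(c)$ and one decrementing transition $\dec(c)$.
\item[(M2)] Every run from $\uin$ to $\uout$ starts with all counters zero.
\item[(M3)] There is a transition $\tau_0$ from $\uin$ to itself that does nothing.
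\end{enumerate}

To obtain (M1), first give each counter at least one transition of each kind, on an unreachable state if necessary. Then split $c$ into counters $c_{\iota,\delta}$, one for each incrementing transition $\iota$ and decrementing transition $\delta$ of $c$. Replace $\iota$ by parallel transitions that increment $c_{\iota,\delta}$, one for each $\delta$, and treat $\delta$ symmetrically. Replace each zero test by a sequence of tests of all the parts. Summing the parts turns a new run into an old one. Conversely, an old run lifts by matching each decrement with a distinct earlier increment.

For (M2) and (M3), add a new initial state carrying $\tau_0$, followed by a zero test of every counter.

\subsection{Encoding Runs as Hand-Offs}

The \emph{gates} are the elements of $C\cup\{0\}$, where $0\notin C$. We use the following mutexes, listed in lock order:
\[
w,\quad g,\quad a,\quad a',\quad k_c\ \ (c\in C\cup\{0\}),\quad s_r\ \ (r\in U\cup\Delta),\quad b,\quad f.
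\]
For $u\in U$, let $\only(u)$ be the sequence of passes $[s_r]$ for $r\in U\setminus\{u\}$. For $\tau\in\Delta$, let $\only(\tau)$ be the sequence of passes $[s_r]$ for $r\in\Delta\setminus\{\tau\}$. Let
\[
\hold(r)=\cs{s_r}{\cs{b}{[f]}}.
\]
Each transition $\tau$ from $u$ to $u'$ gives two pieces of code:
\[
A_\tau=\cs{a}{Z_\tau;\,\only(u);\,\hold(\tau)},
\qquad
B_\tau=\cs{a'}{\only(\tau);\,\hold(u')}.
\]
Here $Z_\tau=[k_c]$ if $\tau$ is a zero test of $c$, and $Z_\tau=\epsilon$ otherwise.

An execution of some $A_\tau$ or $B_\tau$ is a \emph{leg}, of type $A$ or $B$. Its \emph{outer mutex} is $a$ or $a'$, and its \emph{label} is the argument of its $\hold$. The system $S_M$ is given in Fig.~\ref{fig:cm}. It respects the lock order and has depth four.

\begin{figure}[ht]
\[
\begin{array}{cll}
1. & F=[f]\\[2pt]
2. & \multicolumn{2}{l}{R=\cs{g}{\cs{a}{\only(\uin)};\,[k_0];\,\cs{a}{\only(\uout);\,\test}}}\\[2pt]
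3. & W=\cs{w}{[g];\,X\leftarrow1;\,\cs{b}{X\leftarrow0}}\\[2pt]
4. & A_\tau & \text{for each $\tau$ that is not an increment}\\
   & B_\tau & \text{for each $\tau$ that is not a decrement}\\[2pt]
5. & V_c=A_{\inc(c)};\,[k_c];\,B_{\dec(c)} & \text{for each counter $c$}\\[2pt]
6. & G_{c,r}=\cs{k_c}{[s_r]} & \text{for each gate $c$ and $r\in U\cup\Delta$}
\end{array}
\]
\caption{The jobs of $S_M$, in six groups of increasing priority. The order within a group is arbitrary.}
\label{fig:cm}
\end{figure}

The reader is below the writer, so it can see $X=1$ only while the writer is blocked on $b$. The mutex $g$ extends this requirement to the whole job of the reader. During that time, whenever a leg releases $b$, another leg must already be waiting for it. The new leg can get that far only if its $\only$ sequence omits the label of the old one. Successive holders of $b$ therefore follow the transitions of $M$.

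The value of a counter $c$ is the number of instances of $V_c$ that are between their two legs. A zero test passes $k_c$ at a lower priority than these instances. If there are any, it flushes them into the queue of $a'$, where they overtake the second half of the test and break the succession.

The jobs $F$ and $G_{c,r}$ make the necessary pauses possible. Instances of $F$ keep the holder of $b$ blocked while its successor gets into place. Instances of $G_{c,r}$, which we call \emph{keepers}, keep the gate $c$ closed for the duration of one leg.

\begin{thm}\label{thm:undec}
With hand-off, $M$ halts if and only if $S_M^N$ fails for some $N$. Hence, deciding whether $S^N$ fails for some $N$ is $\Sigma^0_1$-complete, even for task systems $S$ of depth four.
\end{thm}
\begin{proof} In Appendix~\ref{pf:undec}. \end{proof}

\section{Consequences for Static Analysis}
\label{sec:cons}

In $S_\Phi$ and $S_M$, the statements $X\leftarrow1$ and $\test$ have disjoint locksets. Miné's scheduled interference semantics therefore reports the division in all of them. By Thm.~\ref{thm:free}, so does every analysis that is sound for arbitrary preemption. When this alarm is false, it is false because of the scheduler alone, and no refinement of the numerical domains can remove it. The next theorem limits the refinements that do take the scheduler into account. Call $S$ \emph{safe} if $S^N$ fails for no $N$.

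\begin{thm}\label{thm:cons}
The following hold under Miné's scheduler.
\begin{enumerate}
\item Every recursively enumerable set of safe task systems omits infinitely many safe systems of depth four.
\item No computable function of $S$ bounds the least $N$ for which $S^N$ fails, over the unsafe systems of depth four.
\item Unless $\mathrm{NP}=\mathrm{PSPACE}$, there is no sound and complete system of certificates, of polynomial size and checkable in polynomial time, for the absence of failure in $S^1$ at depth two.
\end{enumerate}
\end{thm}
\begin{proof} In Appendix~\ref{pf:cons}. \end{proof}

The first item applies to any sound analyzer and to any sound proof system with checkable proofs. It does not matter whether the method is relational, records histories, counts threads, or uses invariants supplied by hand. The second contrasts with Thm.~\ref{thm:free}, where two threads always suffice. The third concerns the fixed thread sets of \cite[\S4]{mine12}, and holds even if the cost of inferring an invariant is ignored.

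\section{Related Work}
\label{sec:rel}

\subsection{Interferences}
The analysis of \cite{mine12} has been refined with relational interferences \cite{mine14}, ordering constraints between accesses \cite{kusano}, locking histories \cite{schwarz21}, and digests of thread-local traces \cite{digest}. These works construct more precise analyses. Theorem~\ref{thm:cons} limits what any such refinement can achieve for the real-time scheduler.

\subsection{Nested Locks}
Kahlon, Ivančić, and Gupta \cite{kig} decide pairwise reachability for recursive threads with nested locks. They also show that non-nested locks can simulate rendezvous, which gives undecidability. The idea of forcing lockstep through overlapping critical sections comes from their work. In Sec.~\ref{sec:param}, the overlapping sections belong to different threads, and the scheduler forces the overlap.

Mascle \cite{mascle} shows that verifying regular objectives on finite-state lock-sharing systems is PSPACE-complete in general and in NP for nested locks. Atig et al.\ \cite{abks} prove undecidability for recursive threads that post tasks and hold nested locks across tasks, and decidability when no lock is held across tasks. None of these models has priorities. Our threads hold no mutex between jobs.

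\subsection{Real-Time Scheduling}
Kidd, Jagannathan, and Vitek \cite{kidd} reduce priority-scheduled programs to sequential ones. Schwarz et al.\ \cite{schwarz11} analyze programs under the priority ceiling protocol. Atig, Bouajjani, and Touili \cite{abt} decide control-point reachability for unboundedly many preemptive tasks with priorities, without blocking mutexes. Wieder and Brandenburg \cite{wieder} prove NP-hardness for a different question, the worst-case blocking time caused by nested sections on multiprocessors.

Diaz and Touili \cite{diaz} add priorities and nested locks to dynamic pushdown networks. They obtain decidability by restricting the use of priorities inside critical sections, and undecidability without that restriction. To our knowledge, undecidability was not previously known for non-recursive threads with constant priorities that communicate only through nested mutexes.

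\subsection{Parameterized Verification}
Representing a counter by the number of threads at a location is classical; see German and Sistla \cite{gs}. Bouajjani, Habermehl, and Vojnar \cite{bhv} reduce several parameterized problems on prioritized FIFO resource queues to finitely many processes. Their priorities order the requests for resources, whereas ours also determine which thread runs.

\section{Conclusion}
\label{sec:concl}

We studied a class of data-free programs for which locksets decide mutual exclusion under arbitrary preemption. Under Miné's scheduler, the same question is PSPACE-complete for a fixed set of threads, and undecidable for replicated ones. An analysis that aims to capture every exclusion guaranteed by this scheduler inherits these bounds.

Several cases remain open. We have not determined the complexity at depth one, nor whether the replicated problem is decidable below depth four or with retry. Our constructions also depend on priority inversion and on unconstrained wake-up times. They give no lower bound for priority inheritance, priority ceilings, or tasks with timing constraints.

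\appendix

\section{Proof of Theorems}
\label{sec:proofs}

When we construct an execution, we first let every thread reach its $\mathbf{yield}$. After that, threads wake up only when we say so. Each wake-up takes place at the end of the preceding step.

\subsection{Proof of Theorem~\ref{thm:free}}
\label{pf:free}

If $X=1$ at $\test$, then the instance that last wrote $X$ is in its window. Distinct threads hold disjoint sets of mutexes, so the condition is necessary.

Conversely, take one instance of the writer and one of the reader, and consider the prefixes of their jobs up to the two points. Each prefix has the form
\[
\sigma_0;\ \mathbf{lock}(m_1);\sigma_1;\ \cdots;\ \mathbf{lock}(m_h);\sigma_h,
\]
where $\{m_1,\dots,m_h\}$ is the lockset and each $\sigma_i$ releases exactly what it acquires. For $i\geq1$, $\sigma_i$ uses only mutexes greater than $m_i$. Run the two pieces $\sigma_0$ first. Then run the pieces $\mathbf{lock}(m_i);\sigma_i$ of both threads, in increasing order of $m_i$. The locksets are disjoint, so when a piece starts, every held mutex is smaller than all those that it uses. No piece blocks, and the reader can then perform $\test$ with $X=1$. \qed

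\subsection{Proof of Theorem~\ref{thm:pspace}}
\label{pf:pspace}

A state of $S^1$ has polynomial size, so failure is in NPSPACE, which equals PSPACE by Savitch's theorem. It remains to prove that $S^1_\Phi$ fails exactly when $\Phi$ is true. The argument applies unchanged to hand-off and to retry.

For $\alpha\in\{0,1\}^i$, let $\Phi(\alpha)$ be $\Phi$ with its first $i$ quantifiers removed and $y_1,\dots,y_i$ set to $\alpha$. The \emph{nodes of} $\alpha$ are $o,(1,\alpha_1),\dots,(i,\alpha_i)$. The \emph{chain} of a node $v$ is
\[
P_{v,1}\xrightarrow{\ q_{v,1}\ }Q_{v,1}\xrightarrow{\ p_{v,0}\ }P_{v,0}\xrightarrow{\ q_{v,0}\ }Q_{v,0}\xrightarrow{\ c_v\ }K_v.
\]
An arrow means that the job on its left is blocked on the indicated mutex, and that the job on its right holds it. The chain is \emph{complete} if all four arrows hold and $P_{v,1}$ holds $t_v$.

\subsubsection*{Truth implies failure}
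Let $\alpha\in\{0,1\}^i$ have last node $v$, and let $\Phi(\alpha)$ be true. Consider a state in which:
\begin{itemize}
\item $K_{v'}$ holds $x_{v'}$ and $c_{v'}$ for every node $v'$ of $\alpha$;
\item for some (possibly none) of these nodes $v'\neq v$, the job $P_{v',0}$ holds $p_{v',0}$ and the last two arrows of the chain of $v'$ hold;
\item all other jobs are asleep.
\end{itemize}
We show, by downward induction on $i$, that the chain of $v$ can be completed, with every other job ending in the state in which it started. For $j=0$ and then $j=1$, proceed as follows.

First make a mutex of $E_{v,j}$ held. If $i=n$, wake $D_\theta$ for a term $\theta$ satisfied by $\alpha$. The mutexes it checks are free, and we run it until it holds $d$. If $i<n$, choose $\gamma$ such that $\Phi(\alpha\gamma)$ is true, taking $\gamma=j$ when $\Theta_{i+1}=\forall$. Put $v^+=(i+1,\gamma)$. Wake $K_{v^+}$, run it until it holds $c_{v^+}$, and complete the chain of $v^+$ by induction.

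Next wake $P_{v,j}$, which passes $q_{v,j}$ and blocks in $E_{v,j}$. Then wake $Q_{v,j}$, which acquires $q_{v,j}$ and blocks on $z_{v,j}$.

Finally, let the execution continue until $K_v$ is the highest ready thread. If $i=n$, the job $D_\theta$ ends. Otherwise $K_{v^+}$ releases $c_{v^+}$, its chain unwinds, and all five of its jobs end. In both cases $P_{v,j}$ finishes $E_{v,j}$, acquires $p_{v,j}$, and blocks on $q_{v,j}$. After the round $j=1$, the chain of $v$ is complete.

If $\Phi$ is true, run $K_o$ until it holds $c_o$, and complete the chain of $o$. Wake the writer, which sets $X$ to $1$ and blocks on $t_o$. Then wake the reader, which divides by zero.

\subsubsection*{Failure implies truth}
We start with two observations.

(a) \emph{No job $K_v$ ever blocks, and $Q_{v,j}$ never blocks on $q_{v,j}$.} The other users of the mutexes concerned are higher and only pass them, so (S2) applies. These acquisitions thus occur at steps of the acquiring job. Moreover, $K_v$ is ready whenever it holds a mutex.

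(b) \emph{At a step of a job below $Q_{v,0}$, if $t_v$ is held then the chain of $v$ is complete, and if some $Q_{v,j}$ holds $q_{v,j}$ then $K_v$ holds $c_v$.} The users of $t_v$ other than $P_{v,1}$ only pass it and are above $Q_{v,0}$. By (S2), its holder must be $P_{v,1}$. By (S1), each of the first four jobs of the chain, when inside its section on $p_{v,j}$ (for $P_{v,j}$) or $q_{v,j}$ (for $Q_{v,j}$), is blocked on the mutex nested in that section. The only other user of this mutex is the next job of the chain. Following the arrows gives both statements.

\smallskip
\noindent\textbf{Claim.} \emph{Let $\alpha\in\{0,1\}^i$ have last node $v$. Suppose that, at a step $T$ of a job below $Q_{v,0}$, the mutex $t_v$ is held, and $K_{v'}$ holds $x_{v'}$ for every node $v'\neq v$ of $\alpha$. Then $\Phi(\alpha)$ is true.}
\smallskip

We use downward induction on $i$. By (b), the chain of $v$ is complete at $T$. Fix $j\in\{0,1\}$, and let $T'<T$ be the step at which $Q_{v,j}$ last acquired $q_{v,j}$. By (a), it is a step of $Q_{v,j}$.

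The job $K_v$ holds $c_v$ throughout $[T',T]$. Otherwise it would take a step in this interval with $c_v$ free and $q_{v,j}$ held by $Q_{v,j}$, contradicting (b). It is therefore ready throughout, and no job below it takes a step. Thus
\begin{equation}\label{eq:held}
\text{at $T'$, $K_{v'}$ holds $x_{v'}$ for every node $v'$ of $\alpha$, including $v$.}
\end{equation}

Consider the execution of $P_{v,j}$ that is in progress at $T$. It completed its first pass of $q_{v,j}$ before $T'$, because $Q_{v,j}$ has held that mutex since. By (S1), it is blocked at $T'$. It is not blocked on $q_{v,j}$, which is free. It is not blocked on $p_{v,j}$ either, by (S2): the other users of $p_{v,j}$ only pass it and are above $Q_{v,j}$. Hence some mutex of $E_{v,j}$ is held at $T'$.

Suppose that $i<n$. This mutex is $t_{(i+1,\gamma)}$ for some $\gamma$, with $\gamma=j$ if $\Theta_{i+1}=\forall$. The job $Q_{v,j}$ is below $Q_{(i+1,\gamma),0}$. By \eqref{eq:held}, the induction hypothesis applies at $T'$, and $\Phi(\alpha\gamma)$ is true. As $j$ was arbitrary, $\Phi(\alpha)$ is true.

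Suppose that $i=n$. Then $d$ is held at $T'$, and by (S2) its holder is some $D_\theta$. Assume that $\alpha$ falsifies $\theta$. The current execution of $D_\theta$ has then passed $x_{v'}$ for some node $v'$ of $\alpha$. By \eqref{eq:held}, $K_{v'}$ acquired $x_{v'}$ at a later step $T''<T'$ and has held it since. By (S1), $D_\theta$ is blocked at $T''$. The mutex it waits for is used only by $K$ jobs and by passes of higher jobs. By (S2) and (a), its holder is a $K$ job below $K_{v'}$. That job cannot run between $T''$ and $T'$, since $K_{v'}$ is ready. So $D_\theta$ is still blocked at $T'$, which is impossible as it holds $d$. Hence $\alpha$ satisfies $\theta$, and the claim is proved.

If the reader performs $\test$ with $X=1$, then the writer is blocked on $t_o$ by (S1). The reader is below $Q_{o,0}$, so the claim with $i=0$ shows that $\Phi$ is true. \qed

\subsection{Proof of Theorem~\ref{thm:undec}}
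\label{pf:undec}

Each $S^N$ has finitely many reachable states, so the problem is in $\Sigma^0_1$. It remains to prove the equivalence.

\subsubsection*{Failure implies halting}
Suppose that an instance of $R$ performs $\test$ with $X=1$ at step $T$. Call this instance the reader, and call the instance that last wrote $X$ the writer.

\smallskip\noindent\emph{The mutex $b$ is never free.}
At $T$, the writer has passed $g$ but has not executed $X\leftarrow0$. The reader holds $g$ at $T$, so this pass preceded the reader's acquisition of $g$. Let $T_1$ be the reader's first step after that acquisition. By (S1), the writer is blocked at both $T_1$ and $T$. Its only $\mathbf{lock}$ statement in this part of its job is on $b$. It is therefore blocked on $b$ throughout $[T_1,T]$.

The writer holds $w$, which keeps the other instances of $W$ away from $b$. By (S3), during $[T_1,T]$ the mutex $b$ is always held by a leg, and every release hands it to another leg.

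\smallskip\noindent\emph{The holders follow a path of $M$.}
A leg with label $r$ holds its outer mutex and $s_r$ from before it requests $b$ until after it releases $b$. At a hand-off, both legs hold their outer mutexes. The types of successive holders thus alternate.

While the reader is in one of its two sections on $a$, no leg of type $A$ holds or awaits $b$. So a single leg of type $B$ holds $b$ throughout the section (up to $T$, for the second one). The reader completes its $\only$ sequence, so the label of this leg is $\uin$ for the first section and $\uout$ for the second. Let $L_0,\dots,L_{2h}$ be the successive holders of $b$, from the first of these two legs to the second. For $j\geq1$, we have:
\begin{quote}
$(*)$ $L_{j-1}$ holds $b$ from the time $L_j$ acquires its outer mutex until $L_j$ acquires $b$.
\end{quote}
For $j=1$, the reader held $a$ at a time when $L_0$ already held $b$, and $L_1$ acquired $a$ later. For $j\geq2$, the leg $L_{j-2}$ still held the outer mutex of $L_j$ when it handed $b$ to $L_{j-1}$. This proves $(*)$.

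By $(*)$, $L_j$ runs its entire $\only$ sequence while $L_{j-1}$ holds $s_r$, where $r$ is the label of $L_{j-1}$. The sequence must therefore be $\only(r)$. It follows that $L_{2i-1}$ executes $A_{\tau_i}$ and $L_{2i}$ executes $B_{\tau_i}$, where $\tau_1,\dots,\tau_h$ is a path from $\uin$ to $\uout$.

\smallskip\noindent\emph{The path is a run.}
Call an instance of $V_c$ \emph{pending} from the time its first leg acquires $b$ until its second leg does. Let $\nu_i(c)\geq0$ be the number of pending instances while $L_{2i}$ holds $b$. Then $\nu_i(c)-\nu_{i-1}(c)$ is $1$ if $\tau_i=\inc(c)$, is $-1$ if $\tau_i=\dec(c)$, and is $0$ otherwise.

Let $\tau_i$ be a zero test of $c$, and assume that an instance $t$ of $V_c$ is pending while $L_{2i-2}$ holds $b$. The legs $L_{2i-1}$ and $L_{2i}$ are run by threads of group 4, which are below $t$. In particular, $t$ is still pending when $L_{2i}$ acquires $b$.

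Let $I$ be the interval from the acquisition of $a$ by $L_{2i-1}$ to its acquisition of $b$. The first leg of $t$ acquired $b$ earlier than $L_{2i-1}$, and both use $a$, so that leg ended before $I$. By $(*)$, $L_{2i-2}$ holds $a'$ throughout $I$, so the second leg of $t$ has not acquired $a'$. By (S1), at every step of $L_{2i-1}$ in $I$, the thread $t$ is blocked on $k_c$ or on $a'$.

If $t$ is blocked on $k_c$ when $L_{2i-1}$ executes $\mathbf{lock}(k_c)$, then $t$ acquires $k_c$ first, by (S3). In either case, $t$ is blocked on $a'$ when $L_{2i-1}$ executes $\mathbf{unlock}(k_c)$. At that time $a'$ is still held by $L_{2i-2}$. By (S3) again, $t$ acquires $a'$ before $L_{2i}$ does. It must acquire $b$ before it releases $a'$, so it stops being pending before $L_{2i}$ acquires $b$. This is a contradiction, and so $\nu_{i-1}(c)=0$.

Thus $\tau_1,\dots,\tau_h$ is a run from $\uin$ to $\uout$ with counter values $\nu_0,\dots,\nu_h$. By (M2), $M$ halts.

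\subsubsection*{Halting implies failure}
Let $\tau_1,\dots,\tau_h$ be a halting run, and let $N=2h+1$. No job is started more than $N$ times below, so a sleeping instance is always available.

We will execute the legs $L_0=B_{\tau_0}$, $L_{2i-1}=A_{\tau_i}$, and $L_{2i}=B_{\tau_i}$. Let $r_j$ be the label of $L_j$. Let $L_{2h+1}$ denote the reader's second section on $a$. We say that $L_j$ \emph{draws on} a gate $c$ if $L_j=B_{\dec(c)}$, or if $j=2h+1$ and $c=0$. A thread is \emph{parked} at $c$ if it is an instance of $V_c$ (of $R$, when $c=0$) blocked on $k_c$.

For $0\leq j\leq 2h$, put
\[
n_j(c)=e_j(c)-\bigl|\{\,i\leq j+1 \mid L_i \text{ draws on } c\,\}\bigr|,
\]
where $e_j(0)=1$, and $e_j(c)=|\{\,i<j\mid L_i=A_{\inc(c)}\}|$ for $c\in C$. These numbers are non-negative, because the run is valid and the increments preceding a leg $L_i=B_{\dec(c)}$ have index at most $i-3$. For $c\in C$, the number $n_{2i}(c)$ is the value of $c$ after $i$ transitions. If $L_{j+2}$ draws on $c$, then $n_j(c)=n_{j+1}(c)+1$. Otherwise $n_{j+1}(c)\geq n_j(c)$.

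For $0\leq j<2h$, let $\Gamma_j$ be the following condition on states.
\begin{itemize}
\item One instance of $F$ holds $f$, and $2h-j$ others are blocked on $f$.
\item $L_j$ holds $b$ and is blocked on $f$.
\item $L_{j+1}$ and one instance of $W$ are blocked on $b$, and $X=1$.
\item At each gate $c$, exactly $n_j(c)$ threads are parked. If $n_j(c)>0$, then $k_c$ is held by an instance of $G_{c,r_j}$ blocked on $s_{r_j}$.
\item All other threads outside group 1 are asleep.
\end{itemize}

To reach $\Gamma_0$, let the lowest instance of $F$ acquire $f$. Then wake the following, letting each run until it blocks: the other instances of $F$, and one instance each of $B_{\tau_0}$, $W$, $G_{0,\uin}$, $R$, and the job that begins with $L_1$, in this order. They block on $f$, $f$, $b$, $s_{\uin}$, $k_0$, and $b$, respectively.

From $\Gamma_j$ we proceed in three stages.

\smallskip\noindent\emph{New keepers.}
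For each gate $c$ such that $n_{j+1}(c)>0$ and $L_{j+2}$ does not draw on $c$, wake an instance of $G_{c,r_{j+1}}$. If $k_c$ is held, it blocks on $k_c$. Otherwise it acquires $k_c$ and blocks on $s_{r_{j+1}}$, which $L_{j+1}$ holds.

\smallskip\noindent\emph{Hand-off.}
Let the holder of $f$ release it. The leg $L_j$ acquires $f$ and hands it to the next instance of $F$. All the other threads mentioned below are above that instance, so $f$ stays held until they are all blocked or asleep.

Next, $L_j$ hands $b$ to $L_{j+1}$, which is above the writer, and $L_{j+1}$ will block on $f$. The leg $L_j$ then releases $s_{r_j}$. The old keepers pass $s_{r_j}$ one after the other, release their gates, and end, before any thread of a lower group runs. There are two cases for each released gate $c$.
\begin{itemize}
\item If $L_{j+2}$ does not draw on $c$, then $k_c$ goes to the new keeper, which is above all parked threads. The keeper blocks on $s_{r_{j+1}}$.
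\item If $L_{j+2}$ draws on $c$, then $k_c$ goes to a parked thread $t$, which will execute $L_{j+2}$. If $n_{j+1}(c)>0$, wake an instance of $G_{c,r_{j+1}}$ at this hand-off. It is above $t$, so it blocks on $k_c$ before $t$ runs. It then receives $k_c$ from $t$ and blocks on $s_{r_{j+1}}$. Exactly one thread leaves the gate.
\end{itemize}
The leg $L_j$ also releases its outer mutex. If $L_j=A_{\inc(c)}$, its thread parks at $c$. A new keeper holds $k_c$ in this case, since $n_{j+1}(c)>0$ and $L_{j+2}$, having odd index, draws on no counter. In all other cases the thread of $L_j$ ends its job.

\smallskip\noindent\emph{Next leg.}
If $L_{j+2}$ draws on no gate, wait until no thread outside group 1 is ready, and wake an instance of the job that begins with $L_{j+2}$. In either case, the thread executing $L_{j+2}$ obtains the outer mutex released by $L_j$. If it begins a zero test of $c$, then $n_{j+1}(c)=0$ and $k_c$ is free. The only mutex $s_r$ still held is $s_{r_{j+1}}$, which its $\only$ sequence omits.

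If $j+1<2h$, the thread acquires $s_{r_{j+2}}$, which differs from $s_{r_{j+1}}$, and blocks on $b$. This establishes $\Gamma_{j+1}$. If $j+1=2h$, the thread is the reader, and it performs $\test$ with $X=1$. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}
\label{pf:cons}

By Thm.~\ref{thm:undec}, the set of safe systems of depth four is $\Pi^0_1$-complete, so it is not recursively enumerable. It would be if a recursively enumerable set of safe systems omitted only finitely many of its members. This proves (1). A computable bound as in (2) would decide safety by exploring finitely many finite-state programs. Certificates as in (3) would put the complement of a PSPACE-complete problem in NP, by Thm.~\ref{thm:pspace}. As PSPACE is closed under complement, this gives $\mathrm{NP}=\mathrm{PSPACE}$. \qed

\end{document}
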